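# Convex Learning under Adaptive Wasserstein Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic convex optimization can be solved at a rate that does not depend on the dimension. This guarantee relies on independent samples, and it has been unclear how much of it survives when an adversary inspects the training set and moves every point slightly. We determine the dimension-free minimax excess risk, up to constant factors, when the loss is Lipschitz in the data and the displacement is at most $\rho$ in $p$-Wasserstein distance. For Euclidean data the rate is $n^{-1/2}+\rho^{p/(p+2)}$ when $p\le2$ and $n^{-1/2}+\sqrt\rho$ when $p\ge2$. Earlier techniques left the dependence anywhere between $\rho$ and $\rho^{1/3}$. For other norms, the exponent is governed by the martingale type of the data space, and our bounds match in every $\ell_t$ space. The optimal learner minimizes a surrogate loss that satisfies a new midpoint inequality. We also show that its advantage is necessarily expensive: with subexponentially many queries to the loss, the best possible dependence is $\rho^{1/3}$. The results extend to strongly convex losses.

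## 1 Introduction

Many learning tasks are instances of stochastic convex optimization (SCO). Given $n$ samples from an unknown distribution $\mu$, the learner seeks an approximate solution of

$$\min_{w\in\mathcal W}\ F(w),\qquad F(w):=\mathbb E_{Z\sim\mu}[f(w,Z)],\tag{1}$$

where $f$ is convex and Lipschitz in $w$, and $\mathcal W\subseteq\mathbb R^d$ is bounded. Excess risk $O(n^{-1/2})$ is attainable for every $d$, although the empirical risk need not converge uniformly until $n$ is of order $d$ [9, 20]. In high dimension, a learner generalizes because it is stable and its samples are independent.

Data poisoning removes independence. Suppose that an adversary sees the whole sample and moves the points by $\rho$ on average. If the loss is Lipschitz in the data, the empirical risk changes by at most $\rho$ at every $w$, so one might expect to pay $O(\rho)$. This is the price under uniform convergence, and also when the points are perturbed independently. In general, however, the adversary can steer the learner toward parameters that look safe only on this particular sample. The dimension-free bound for approximate regularized minimizers in [20] then gives only $O(n^{-1/2}+\rho^{1/3})$. To our knowledge, no better dimension-free upper bound was known, nor any lower bound beyond $\Omega(n^{-1/2}+\rho)$. This paper closes the gap.

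### 1.1 Contributions

We first construct a learner that is much less sensitive to its data than regularized empirical risk minimization (ERM). Every loss that is convex in the parameter and Lipschitz in the data lies within $\alpha$ of a *stable surrogate*. For Euclidean data, the surrogate satisfies a midpoint inequality across two data points $z,z'$ with error $O(\|z-z'\|^2/\alpha)$. For the original loss, this error can be of order $\|z-z'\|$. We give an explicit surrogate in Hilbert spaces and prove existence in every normed space of martingale type $q$.

Minimizing the regularized surrogate gives excess risk

$$O\big(n^{-1/2}+\rho^{s/(s+2)}\big),\qquad s=\min\{p,q\},$$

against an adaptive $p$-Wasserstein adversary. We prove a matching lower bound whenever the data space contains copies of $\ell_q^N$, which settles the rate for every $p$ and every $\ell_t$ data space. For strongly convex losses the rate is $n^{-1}+\rho^{s/(s+1)}$. These bounds also allow a fraction of arbitrary outliers, which the analysis for $p<q$ must handle in any case.

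Finally, we determine the rate for learners that access the loss through a bounded number of queries. It is strictly worse, even when every point moves by at most $\rho$. For Euclidean data and $p\ge2$, the dependence on $\rho$ is as follows.

| | Independent perturbations | Adaptive perturbations | Adaptive, subexponentially many queries |
|---|---|---|---|
| Convex | $O(\rho)$ | $\Theta(\rho^{1/2})$ | $\Theta(\rho^{1/3})$ |
| Strongly convex | $O(\rho)$ | $\Theta(\rho^{2/3})$ | $\Theta(\rho^{1/2})$ |

### 1.2 Related Work

**Stochastic convex optimization.** Generalization through stability is due to [4], and [20] showed that it succeeds in SCO where uniform convergence fails. The counterexamples of [9, 20] hide a penalty in a direction that the sample happens to miss, and our lower bounds use this device. Those examples, and recent ones for approximate ERM [5], defeat particular algorithms on clean data. Ours must defeat every algorithm. Robust SCO has mainly been studied under outliers [7, 10], with sample sizes that grow with $d$. Martingale type of the *parameter* geometry is known to govern online learning rates [21]. Here it enters through the *data* geometry.

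**Wasserstein contamination and adaptivity.** Estimation under Wasserstein perturbations was studied in [22]. We adopt the finite-sample model of [16], which combines such perturbations with outliers, and borrow its step of treating points that move far as outliers. For general losses on $k$-dimensional data, the risk bound of [16] contains a sampling term $\sqrt k\,n^{-1/k}$. Efficient mean and distribution estimators for this model appear in [17, 19]. The comparison of adaptive and oblivious adversaries was initiated in [2]. They are equivalent up to a sample overhead polynomial in the sample size and the logarithm of the domain size [3]. Separations are known for mean testing [6] and for a specially constructed distribution learning task [13], both under outliers.

**Lipschitz regularization.** Our Hilbert space surrogate is related to Lasry–Lions regularization [12] and to optimistic, or distributionally favorable, optimization [11]. The general existence proof follows Ball's strategy of dualizing a finite feasibility problem into a Markov chain inequality [1]. We prove that inequality with the forward–backward martingale decomposition used in [15].

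## 2 Preliminaries

**Notation.** Parameters carry the Euclidean norm $|\cdot|$, and data lie in a normed space $(X,\|\cdot\|)$. We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The midpoint of parameters $w,w'$ is $\bar w$.

A *problem over $X$* is a triple $(\mathcal W,\mathcal Z,f)$. Here $\mathcal W$ is a nonempty closed convex subset of the unit ball of some $\mathbb R^d$, and $\mathcal Z\subseteq X$ is separable. The loss $f:\mathcal W\times\mathcal Z\to\mathbb R$ is convex in $w$ and $1$-Lipschitz in each argument. Other radii and Lipschitz constants reduce to this case by rescaling.

**Geometry of the data space.** The space $X$ has *martingale type* $q\in[1,2]$ with constant $T$ if every finite $X$-valued martingale difference sequence satisfies

$$\mathbb E\Big\|\sum_k D_k\Big\|^q\le T^q\sum_k\mathbb E\|D_k\|^q.$$

Every normed space has martingale type $1$, and every Hilbert space has martingale type $2$, both with $T=1$. For $1\le t<\infty$, the space $\ell_t$ has martingale type $\min\{t,2\}$ with a constant depending only on $t$ [18].

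We say that $X$ *contains $\ell_q^N$ uniformly* if, for every $N$, some linear map $U:\mathbb R^N\to X$ satisfies $\|x\|_q\le\|Ux\|\le2\|x\|_q$ for all $x$. Every infinite-dimensional Banach space contains $\ell_2^N$ uniformly [8]. The space $\ell_\infty$ contains $\ell_1^N$ isometrically, via $x\mapsto(\langle\sigma,x\rangle)_{\sigma\in\{\pm1\}^N}$.

## 3 Learning from Poisoned Samples

**Setting A:** Fix a problem over $X$, an order $p\in[1,\infty]$, and budgets $\rho,\varepsilon\in[0,1]$, all known to the learner.

1. A sample $Z_1,\dots,Z_n$ is drawn i.i.d. from an unknown distribution $\mu$ on $\mathcal Z$ with finite first moment.
2. An adversary who knows $\mu$ and the sample chooses $\tilde Z_1,\dots,\tilde Z_n\in\mathcal Z$. For some set $O$ of at most $\varepsilon n$ indices, these must satisfy
$$\Big(\frac1n\sum_{i\notin O}\|\tilde Z_i-Z_i\|^p\Big)^{1/p}\le\rho,$$
with the maximum over $i\notin O$ when $p=\infty$.
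3. The learner sees only $\tilde Z_1,\dots,\tilde Z_n$, returns $\hat w\in\mathcal W$, and incurs excess risk $F(\hat w)-\min_{\mathcal W}F$.

**Setting A′** is the strongly convex version, in which the risk $F(w)$ is replaced by $F(w)+\frac12|w|^2$.

Learners and adversaries may be randomized. The *dimension-free minimax risk* in Setting A is

$$\mathcal R_X:=\sup_{(\mathcal W,\mathcal Z,f)}\ \inf_{\text{learner}}\ \sup_{\mu,\ \text{adversary}}\ \mathbb E[\text{excess risk}],$$

and $\mathcal R'_X$ is its counterpart in Setting A′. Proofs for this section are in Appendix B.

### 3.1 Stable Surrogates

Let $X$ have martingale type $q$ with constant $T$, and let $\alpha>0$. We call $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ an *$\alpha$-surrogate* of $f$ if:

- **(S1)** $f-\alpha\le\ell\le f$;
- **(S2)** $\ell(\cdot,z)$ is convex and $1$-Lipschitz for every $z$;
- **(S3)** for all $w,w'\in\mathcal W$ and $z,z'\in\mathcal Z$,
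$$\ell(\bar w,z)+\ell(\bar w,z')\le\ell(w,z)+\ell(w',z')+2\alpha\Big(\frac{T\|z-z'\|}{\alpha}\Big)^q.$$

Condition (S3) says that two nearby data points gain little by using separate parameters in place of the midpoint.

**Theorem 1 (Existence of surrogates).** *If $X$ has martingale type $q$ with constant $T$, then every problem over $X$ has an $\alpha$-surrogate for every $\alpha>0$.*

Conditions (S1) and (S3) are linear inequalities in $\ell$. A certificate of their infeasibility defines a random walk on $\mathcal W\times\mathcal Z$. Its parameter is a martingale, and the displacement of its data point is a difference of a forward and a backward martingale. Convexity and martingale type then rule the certificate out. In Hilbert spaces there is also a formula.

**Proposition 1 (Explicit surrogate).** *If $X$ is a Hilbert space, then an $\alpha$-surrogate with $q=2$ and $T=1$ is given by*

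$$\ell(w,z)=\inf_{(V,Y)}\Big\{\mathbb E f(V,Y)+|w-\mathbb EV|+\frac{\mathbb E\|Y-z\|^2+\|\mathbb EY-z\|^2}{4\alpha}\Big\},\tag{2}$$

*where $(V,Y)$ ranges over finitely supported random elements of $\mathcal W\times\mathcal Z$.*

Given a surrogate, a weight $\lambda>0$, and data $\mathbf z=(z_1,\dots,z_n)$, our learner returns

$$\hat w(\mathbf z):=\arg\min_{w\in\mathcal W}\ \frac1n\sum_{i=1}^n\ell(w,z_i)+\frac\lambda2|w|^2.\tag{3}$$

**Proposition 2 (Stability).** *For all $\mathbf z,\mathbf z'\in\mathcal Z^n$ and every $O\subseteq[n]$ of size at most $\theta n$,*

$$|\hat w(\mathbf z)-\hat w(\mathbf z')|\le\frac{2\theta}\lambda+2\bigg(\frac\alpha\lambda\cdot\frac1n\sum_{i\notin O}\Big(\frac{T\|z_i-z_i'\|}\alpha\Big)^q\bigg)^{1/2}.$$

For Euclidean data, (3) is therefore Lipschitz in the $2$-Wasserstein distance between samples, with a constant independent of both dimensions. No smoothness of $f$ is needed.

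### 3.2 Excess Risk Bounds

**Theorem 2 (Risk bound).** *Let $X$ have martingale type $q$ with constant $T$, and put $s=\min\{p,q\}$.*

*(a) In Setting A, take $\lambda=\alpha=\max\{n^{-1/2},\sqrt\varepsilon,(T\rho)^{s/(s+2)}\}$. Then (3) has expected excess risk at most $10\alpha$.*

*(b) In Setting A′, take $\lambda=1$ and $\alpha=\max\{n^{-1},\varepsilon,(T\rho)^{s/(s+1)}\}$. Then (3) has expected excess risk at most $15\alpha$.*

These exponents cannot be improved.

**Theorem 3 (Lower bound).** *Let $X$ contain $\ell_q^N$ uniformly for some $q\in[1,2]$, and put $s=\min\{p,q\}$. For an absolute constant $c>0$,*

$$\mathcal R_X\ge c\big(n^{-1/2}+\sqrt\varepsilon+\rho^{s/(s+2)}\big),\qquad \mathcal R'_X\ge c\big(n^{-1}+\varepsilon+\rho^{s/(s+1)}\big).$$

*The hard problems have finite $\mathcal Z$, and their parameter and data dimensions are $O(n^2)$.*

In the hard problem, the clean data advertise $K-1$ useful directions. The adversary finds a harmful direction whose penalty is absent from the sample, and edits the data to advertise it too. The learner cannot tell which of the $K$ directions was forged. In Setting A, using them and ignoring them both cost order $K^{-1/2}$, while the forgery needs a displacement of order $K^{-1/2-1/s}$.

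**Corollary 1 (Minimax rates for $\ell_t$ data).** *Let $X=\ell_t$ with $1\le t\le\infty$. Put $s=\min\{p,t,2\}$ if $t<\infty$, and $s=1$ if $t=\infty$. Up to constants depending only on $t$,*

$$\mathcal R_X\asymp n^{-1/2}+\sqrt\varepsilon+\rho^{s/(s+2)},\qquad\mathcal R'_X\asymp n^{-1}+\varepsilon+\rho^{s/(s+1)}.$$

This follows from Theorems 2 and 3 and the facts in Section 2.

**Remark 1 (Other norms).** Let $q_X$ be the supremum of the Rademacher types of an infinite-dimensional Banach space $X$. Then $X$ contains $\ell_{q_X}^N$ uniformly [14]. In spaces with unconditional martingale differences (UMD spaces), Rademacher type $q$ implies martingale type $q$ [18]. For all such spaces, our upper and lower exponents thus agree up to an arbitrarily small amount.

**Remark 2 (The price of adaptivity).** Suppose instead that the pairs $(Z_i,\tilde Z_i)$ are i.i.d., with the budgets holding in expectation. The function $f(w,\cdot)-f(w',\cdot)$ is $2$-Lipschitz and bounded by $2$, so corruption changes its mean by at most $2\rho+4\varepsilon$. Any optimal learner for clean data then achieves $O(n^{-1/2}+\varepsilon+\rho)$. For Euclidean data and $p\ge2$, our adaptive adversary forces $\Omega(\sqrt\rho)$ on problems with $d$ and $\log|\mathcal Z|$ of order $(n+\log(1/\rho))/\rho$. Hence the dependence on the domain size in [3] is unavoidable for transport costs, whatever the learner, even in convex learning.

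## 4 Query Complexity

Formula (2) examines the loss away from the observed data. Sometimes this is easy. Suppose that $\mathcal Z$ is convex and $f(w,y)+\|y\|^2/(4\alpha)$ is jointly convex. Jensen's inequality reduces (2) to deterministic pairs, and $V=w$ is optimal because $f$ is $1$-Lipschitz. The learner (3) then solves the convex program

$$\inf_{w\in\mathcal W,\ y_1,\dots,y_n\in\mathcal Z}\ \frac1n\sum_{i=1}^n\Big(f(w,y_i)+\frac{\|y_i-z_i\|^2}{2\alpha}\Big)+\frac\lambda2|w|^2.$$

We next show that no efficient black-box method attains the same rate for general losses.

**Setting B:** Take Setting A with Euclidean $\mathcal Z=\mathbb R^k$, $p=\infty$, and $\varepsilon=0$. The learner knows $\mathcal W,k,n,\rho$, but accesses $f$ only through $Q$ adaptive queries. A query is any point $z\in\mathbb R^k$. The answer is the germ of $f$ along $\mathcal W\times\{z\}$, which determines the values and all derivatives of $f$ at $(w,z)$ for every $w$. **Setting B′** is obtained from Setting A′ in the same way.

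This model covers ERM with any regularizer, stochastic gradient methods, randomized smoothing of the data, and gradient-based adversarial training.

**Theorem 4 (Query lower bound).** *There are absolute constants $c,C>0$ with the following property. For all $n,Q\ge1$ and $\rho\in(0,1]$, there exist $d,k\le C\rho^{-2}(n+\log(Q/\rho))$ and $\mathcal W\subseteq\mathbb R^d$ such that every $Q$-query learner has expected excess risk at least $c\rho^{1/3}$ on some instance of Setting B. The same holds in Setting B′ with $c\rho^{1/2}$.*

The proof, in Appendix C, hides the clean data point in a direction that the queries do not find. Once the dimension is a large multiple of $\rho^{-2}(n+\log(1/\rho))$, beating $c\rho^{1/3}$ takes $\exp(\Omega(\rho^2k))$ queries.

Both exponents are tight. By convexity and the Lipschitz property in $z$,

$$f(\bar w,z)+f(\bar w,z')\le f(w,z)+f(w',z')+\|z-z'\|.$$

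Thus $f$ is its own surrogate for $q=T=1$. By Theorem 2, ordinary regularized ERM attains the dependence on $\rho$ in Theorem 4 with $n$ queries.

## 5 Concluding Remarks

We have determined the dimension-free cost of adaptive Wasserstein poisoning in convex learning. It depends on the order of the transport cost and on the geometry of the data, and attaining it can require exponentially many queries to the loss. Our rates are worst-case over the dimension. For fixed $d$, uniform convergence gives $O(\rho+\varepsilon+\sqrt{d/n})$, and we have not determined how the two regimes interpolate. It would also be useful to find further classes of losses with efficiently computable surrogates.

## A Preliminary Results on Flows and Packings

**Lemma 1 (Excursions).** *Consider a finite directed multigraph with nonnegative edge weights. Suppose that inflow equals outflow at every vertex, and that a vertex $o$ has outflow $1$. Start a walk at $o$, leave each vertex along an edge chosen proportionally to its weight, and stop on returning to $o$.*

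*(a) The expected number of traversals of each edge is at most its weight, with equality for edges incident to $o$.*

*(b) Read backwards, the walk has the law of the same walk on the reversed graph.*

*Proof.* Delete edges of weight zero. By conservation of flow, a vertex set with no outgoing edge has no incoming edge. Applying this to the set reachable from a vertex shows that the connected component of $o$ is strongly connected. The walk on this component is irreducible, and the outflows form an invariant measure that equals $1$ at $o$. The expected number of departures from a vertex during one excursion is therefore its outflow, which gives (a).

The probability of a given excursion is the product of its edge weights divided by the product of the outflows of its interior vertices. This quantity is unchanged by reversal, which gives (b). ∎

**Lemma 2 (Packings).** *Let $b\ge1$ be an integer.*

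*(a) The unit ball of any $b$-dimensional normed space contains $2^b$ points with pairwise distances at least $1/2$.*

*(b) There are $2^b$ unit vectors in $\mathbb R^{12b}$ with pairwise inner products at most $1/2$.*

*Proof.* For (a), the balls of radius $1/2$ around a maximal separated set cover the unit ball, and we compare volumes. For (b), take independent normalized sign vectors. By Hoeffding's inequality, some pair fails with probability at most $2^{2b}e^{-12b/8}<1$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

We first find a function $g$ satisfying (S1) and (S3), and then make it Lipschitz.

**Reduction to a finite system.** The functions satisfying (S1) form a compact set in the product topology, and each instance of (S3) is a closed condition. It therefore suffices to satisfy finitely many instances $(w_j,w_j',z_j,z_j')$. Put

$$c_j=2\alpha\big(T\|z_j-z_j'\|/\alpha\big)^q,$$

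and let $A\subseteq\mathcal W\times\mathcal Z$ be the finite set of pairs that appear in these instances.

Suppose that this system, together with (S1) on $A$, is infeasible. Farkas' lemma gives numbers $\theta_j\ge0$ and nonnegative measures $\sigma,\tau$ on $A$ such that

$$\sigma+\sum_j\theta_j\big(\delta_{(w_j,z_j)}+\delta_{(w_j',z_j')}\big)=\tau+\sum_j\theta_j\big(\delta_{(\bar w_j,z_j)}+\delta_{(\bar w_j,z_j')}\big),\tag{4}$$

$$\int f\,d\tau+\sum_j\theta_jc_j<\int(f-\alpha)\,d\sigma.\tag{5}$$

By (4), the measures $\sigma$ and $\tau$ have equal mass. By (5), this mass is positive. We rescale it to $1$.

**The random walk.** Form a graph whose vertices are the elements of $A$, one *gate* for each index $j$, and an extra vertex $o$. For $a\in A$, add edges $o\to a$ and $a\to o$ of weights $\sigma(a)$ and $\tau(a)$. Gate $j$ has two incoming edges, from $(\bar w_j,z_j)$ and $(\bar w_j,z_j')$. It has two outgoing edges, to $(w_j,z_j)$ and $(w_j',z_j')$. All four have weight $\theta_j$.

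By (4), Lemma 1 applies. Write the excursion as

$$o,\ (V_0,Y_0),\ j_1,\ (V_1,Y_1),\ \dots,\ j_L,\ (V_L,Y_L),\ o.$$

Then $L$ is almost surely finite, $(V_0,Y_0)\sim\sigma$, and $(V_L,Y_L)\sim\tau$. Gate $j$ is visited at most $2\theta_j$ times in expectation.

At gate $j$, the parameter moves from $\bar w_j$ to $w_j$ or $w_j'$ with equal probability. Hence $(V_{k\wedge L})_k$ is a bounded martingale, and $\mathbb E[V_L\mid V_0,Y_0]=V_0$. Jensen's inequality and the Lipschitz property give

$$\int f\,d\sigma\le\mathbb Ef(V_L,Y_0)\le\int f\,d\tau+\mathbb E\|Y_L-Y_0\|.\tag{6}$$

Let $\bar z_j=(z_j+z_j')/2$, and decompose $Y_L-Y_0=M^+-M^-$, where

$$M^+=\sum_{k=1}^L(Y_k-\bar z_{j_k}),\qquad M^-=\sum_{k=1}^L(Y_{k-1}-\bar z_{j_k}).$$

Given the past and that the current gate is $j$, the next term of $M^+$ is $\pm(z_j-z_j')/2$ with a fair sign. Thus $M^+$ is the terminal value of a martingale. The two incoming edges of a gate also have equal weights, so by Lemma 1(b) the same is true of $M^-$ for the reversed walk. Martingale type for the truncated sums, followed by Fatou's lemma, gives

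$$\mathbb E\|M^\pm\|^q\le T^q\sum_j2\theta_j\big(\|z_j-z_j'\|/2\big)^q.$$

Set $x=\big(2\sum_j\theta_jT^q\|z_j-z_j'\|^q\big)^{1/q}$. Then $\mathbb E\|M^\pm\|\le x/2$, and so

$$\mathbb E\|Y_L-Y_0\|\le x\le\alpha+\alpha(x/\alpha)^q=\alpha+\sum_j\theta_jc_j.$$

Together with (6), this contradicts (5). The function $g$ therefore exists.

**Restoring the Lipschitz property.** Define

$$\ell(w,z)=\inf_{v\in\mathcal W}\{g(v,z)+|w-v|\}.$$

This function is $1$-Lipschitz in $w$. It satisfies (S1) because $g$ does and $f$ is $1$-Lipschitz. For any $v,v'\in\mathcal W$,

$$\ell(\bar w,z)+\ell(\bar w,z')\le g(\bar v,z)+g(\bar v,z')+|w-v|+|w'-v'|.$$

Applying (S3) for $g$ and taking infima over $v,v'$ gives (S3) for $\ell$. The case $z=z'$ is midpoint convexity, which together with continuity gives (S2). ∎

### B.2 Proof of Proposition 1

The choice $(V,Y)=(w,z)$ shows that $\ell\le f$. For any $(V,Y)$, convexity and the Lipschitz properties give

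$$\mathbb Ef(V,Y)+|w-\mathbb EV|\ge f(w,z)-\mathbb E\|Y-z\|\ge f(w,z)-\alpha-\frac{\mathbb E\|Y-z\|^2}{4\alpha}.$$

This proves (S1).

For (S3), take candidates $(V,Y)$ at $(w,z)$ and $(V',Y')$ at $(w',z')$. Use their equal mixture as the candidate at both $(\bar w,z)$ and $(\bar w,z')$. The sum of the two expected losses is unchanged, and the sum of the two parameter penalties does not increase. Write $y=\mathbb EY$ and $y'=\mathbb EY'$. The numerator in (2) equals

$$\mathbb E\|Y\|^2+\|y\|^2-4\langle y,z\rangle+2\|z\|^2.$$

The sum of the two numerators therefore changes by

$$-\tfrac12\|y-y'\|^2+2\langle y-y',z-z'\rangle\le2\|z-z'\|^2.$$

Taking infima proves (S3), with the smaller error $\|z-z'\|^2/(2\alpha)$. Finally, $\ell(\cdot,z)$ is an infimum of $1$-Lipschitz functions and is midpoint convex by (S3). This gives (S2). ∎

### B.3 Proof of Proposition 2

Let $w=\hat w(\mathbf z)$, $w'=\hat w(\mathbf z')$, and $\Delta=|w-w'|$. Put

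$$e_i=\ell(\bar w,z_i)+\ell(\bar w,z_i')-\ell(w,z_i)-\ell(w',z_i').$$

By strong convexity, each of the two objectives in (3) exceeds its minimum at $\bar w$ by at least $\lambda\Delta^2/8$. Adding these inequalities and using $|w|^2+|w'|^2-2|\bar w|^2=\Delta^2/2$ gives

$$\frac\lambda2\Delta^2\le\frac1n\sum_ie_i.$$

For $i\in O$, (S2) gives $e_i\le\Delta$. For $i\notin O$, we use (S3). Hence

$$\Delta^2\le\frac{2\theta}\lambda\Delta+\frac{4\alpha}\lambda\cdot\frac1n\sum_{i\notin O}\Big(\frac{T\|z_i-z_i'\|}\alpha\Big)^q.$$

The claim follows because $\Delta^2\le a\Delta+b$ with $a,b\ge0$ implies $\Delta\le a+\sqrt b$. ∎

### B.4 Proof of Theorem 2

By Proposition 2, the map $\hat w$ is continuous, hence measurable, and replacing one sample moves it by at most $2/(\lambda n)$. Let $\mathbf Z$ be the clean sample, and let $F_n(w)=\frac1n\sum_if(w,Z_i)$. Let $\mathbf Z^{(i)}$ be the sample with $Z_i$ replaced by an independent copy. As in [4],

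$$\mathbb E\big[F(\hat w(\mathbf Z))-F_n(\hat w(\mathbf Z))\big]=\frac1n\sum_i\mathbb E\big[f(\hat w(\mathbf Z^{(i)}),Z_i)-f(\hat w(\mathbf Z),Z_i)\big]\le\frac2{\lambda n}.$$

By (S1), $\hat w(\mathbf Z)$ minimizes $F_n+\frac\lambda2|\cdot|^2$ to within $\alpha$. Consequently,

$$\mathbb E\Big[F(\hat w(\mathbf Z))+\frac\lambda2|\hat w(\mathbf Z)|^2\Big]\le\min_{w\in\mathcal W}\Big\{F(w)+\frac\lambda2|w|^2\Big\}+\alpha+\frac2{\lambda n}.\tag{7}$$

Now consider any permitted corruption. Put $x_i=T\|\tilde Z_i-Z_i\|/\alpha$ and $x=(T\rho/\alpha)^s$. Since $s\le p$, we have $\frac1n\sum_{i\notin O}x_i^s\le x$. Add to $O$ every remaining index with $x_i>1$. There are at most $xn$ of these, and all other indices outside $O$ satisfy $x_i^q\le x_i^s$. Proposition 2 gives

$$|\hat w(\tilde{\mathbf Z})-\hat w(\mathbf Z)|\le\frac{2(\varepsilon+x)}\lambda+2\sqrt{\frac{\alpha x}\lambda}.\tag{8}$$

In case (a), we have $\lambda=\alpha$ and $n^{-1},\varepsilon,x\le\alpha^2$. By (7), the expected excess risk on clean data is at most $\alpha/2+\alpha+2\alpha$. The bound (8) is at most $6\alpha$, and $F$ is $1$-Lipschitz. The total is less than $10\alpha$.

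In case (b), we have $\lambda=1$ and $n^{-1},\varepsilon,x\le\alpha$. The expected excess risk on clean data is at most $3\alpha$, and (8) is at most $6\alpha$. The risk is now $2$-Lipschitz, so the total is at most $15\alpha$. ∎

### B.5 Proof of Theorem 3

**The loss.** Fix an integer $K\ge4$, a radius $0<r\le K^{-1/2}$, and $m\in\{1,K\}$. Let $b=n+\lceil\log_2K\rceil+2$, and equip $\mathbb F_2^b$ with the dot product modulo $2$. Index the unit vectors of Lemma 2(b) as $(u_v)_{v\in\mathbb F_2^b}$. The parameter set is

$$\mathcal W=\{(w_1,\dots,w_K):w_l\in\mathbb R^{12b},\ |w_l|\le r\},$$

which lies in the unit ball. Define

$$h(w_l,v)=(r-\langle w_l,u_v\rangle)_+\ \text{ for }v\ne0,\qquad h(w_l,0)=0.$$

For $\xi=(\xi_1,\dots,\xi_K)\in(\mathbb F_2^b)^K$, define the penalty

$$B(w,\xi)=\max_{(l,v):\ \xi_l\cdot v=1}\big(\langle w_l,u_v\rangle-r/2\big)_+,$$

where an empty maximum is $0$. A data point is a triple $z=(J,\xi,(a_l)_{l\in J})$, where $J\subseteq[K]$ has $m$ elements and the *labels* $a_l$ lie in $\mathbb F_2^b$. Set

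$$f(w,z)=\frac12\Big(\frac1m\sum_{l\in J}h(w_l,a_l)+B(w,\xi)\Big).\tag{9}$$

This loss is convex and $1$-Lipschitz in $w$. We have $0\le h\le2r$ and $0\le B\le r/2$, so $0\le f\le5r/4$.

**The experiment.**

1. Draw $j$ uniformly from $[K]$. Draw independent uniform nonzero labels $a_l$ for $l\ne j$.
2. These choices define $\mu$ as follows. The set $J$ is uniform among $m$-element sets. Independently, $\xi_j$ is uniform on $\mathbb F_2^b$, and each other $\xi_l$ is uniform on $a_l^\perp$. A block $l\in J$ has label $a_l$ if $l\ne j$, and label $0$ if $l=j$. Draw $n$ samples, with components $(J^i,\xi^i)$.
3. Draw a forged label $a_j$ uniformly from the nonzero vectors orthogonal to $\xi_j^1,\dots,\xi_j^n$. Such vectors exist because $b>n$.

The *completed sample* is obtained by replacing the label $0$ with $a_j$ wherever it occurs. It is a function of

$$\Omega=\big((a_l)_{l\in[K]},(J^i,\xi^i)_{i\in[n]}\big).$$

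Let $G$ be the set of blocks that belong to at most $2nm/K$ of the sets $J^i$. By counting, $G$ has at least $K/2$ elements. If $m=K$, then $G=[K]$.

**Lemma 3.** *The risk $F$ under $\mu$ has minimum $0$. If $\hat w\in\mathcal W$ depends only on $\Omega$ and on randomness independent of $(j,\Omega)$, then*

$$\mathbb E\big[F(\hat w)\mathbf 1\{j\in G\}\big]\ge r/64.$$

*Proof.* Take $w_j=0$ and $w_l=ru_{a_l}$ for $l\ne j$. Every $h$ term vanishes. For $l\ne j$, the condition $\xi_l\cdot v=1$ forces $v\ne a_l$, and so $\langle w_l,u_v\rangle\le r/2$. Thus $B$ vanishes too, and $\min F=0$.

Let $E$ be the event that $\xi_l^1,\dots,\xi_l^n$ are linearly independent for every $l$. Each of these vectors is uniform on a subspace of dimension at least $b-1$, so

$$\mathbb P(E^c)\le K2^{n-b+1}\le1/2.$$

Consider a value of $\Omega$ in $E$ with every $a_l$ nonzero and orthogonal to all the $\xi_l^i$. Given $j$, its probability is

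$$\binom Km^{-n}\cdot\Big(\frac{2^{-(b-1)n}}{2^b-1}\Big)^{K-1}\cdot\frac{2^{-bn}}{2^{b-n}-1}.$$

This does not depend on $j$. On $E$, the index $j$ is therefore uniform given $\Omega$ and $\hat w$.

Put $t_l=\langle\hat w_l,u_{a_l}\rangle$. A fresh sample from $\mu$ has $\xi_j\cdot a_j=1$ with probability $1/2$. Hence

$$2F(\hat w)\ge\frac1K\sum_{l\ne j}(r-t_l)_++\frac12(t_j-r/2)_+.$$

Sum this bound over $j\in G$. For each $l\in G$, the term $(r-t_l)_+$ receives a coefficient of at least $(K/2-1)/K\ge1/4$. On $E$, we obtain

$$\mathbb E\big[F(\hat w)\mathbf 1\{j\in G\}\mid\Omega,\hat w\big]\ge\frac1{8K}\sum_{l\in G}\big[(r-t_l)_++(t_l-r/2)_+\big]\ge\frac1{8K}\cdot\frac K2\cdot\frac r2=\frac r{32}.$$

Multiplying by $\mathbb P(E)\ge1/2$ finishes the proof. ∎

**Embedding the data in $X$.** By Lemma 2(a), there is a map $\varphi$ from labels into the unit ball of $\ell_q^b$ that sends distinct labels at least $1/2$ apart. There is a similar map $\psi$ from pairs $(J,\xi)$ into the unit ball of $\ell_q^{Kb+K}$. Represent $z$ by

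$$\big(2rm^{-1/q}(\varphi(a_l))_{l\in J},\ 4r\psi(J,\xi)\big)\in\ell_q^N,\qquad N\le3Kb.$$

Two points with different $(J,\xi)$ are at distance at least $2r$, which exceeds the range of $f$. Suppose instead that they share $(J,\xi)$ and differ in $\nu$ labels. Their distance is then at least $r(\nu/m)^{1/q}$, while their losses differ by at most $r\nu/m$. Thus $f$ is $1$-Lipschitz in $z$.

Composing with the map $U:\ell_q^N\to X$ of Section 2 preserves this property. Changing one label now moves a point by at most $8rm^{-1/q}$.

**The adversary.** The adversary presents the completed sample if $j\in G$, and the clean sample otherwise.

- If $m=1$, it changes at most $2n/K$ points, each by at most $8r$. The $p$-Wasserstein cost is at most $16rK^{-1/p}$.
- If $m=K$, it moves every point by at most $8rK^{-1/q}$.

Taking $m=1$ when $p\le q$, and $m=K$ otherwise, gives a cost of at most $16rK^{-1/s}$.

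In Setting A, let $r=K^{-1/2}$. Excess risk is nonnegative, so Lemma 3 shows that every learner has expected excess risk at least $K^{-1/2}/64$. In Setting A′, let $r=1/(128K)$. The optimal risk is at most $Kr^2/2=r/256$, so the expected excess risk is at least $r/64-r/256$, which is of order $1/K$. These bounds hold on average over $\mu$, and hence for some $\mu$.

The following choices all have $K\ge4$ and respect the budgets.

| Term | $m$ | $K$ in Setting A | $K$ in Setting A′ | Reason |
|---|---|---|---|---|
| Sampling | $1$ | $2n+2$ | $2n+2$ | no point is changed |
| Outliers, $\varepsilon>0$ | $1$ | $\lceil4/\varepsilon\rceil$ | $\lceil4/\varepsilon\rceil$ | $2n/K\le\varepsilon n$ |
| Displacement, $\rho>0$ | as above | $\lceil(16/\rho)^{2s/(s+2)}\rceil$ | $\lceil4\rho^{-s/(s+1)}\rceil$ | $16rK^{-1/s}\le\rho$ |

The row with the smallest $K$ gives the largest of the three terms in the theorem, up to an absolute constant. Since this $K$ is at most $2n+2$, both dimensions are $O(Kb)=O(n^2)$. ∎

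## C Proofs for Section 4

### C.1 Proof of Theorem 4

Use the parameter set and experiment of Appendix B.5 with $m=K$. In Setting B, take $K=\lceil(64/\rho)^{2/3}\rceil$ and $r=K^{-1/2}$. In Setting B′, take $K=\lceil4\rho^{-1/2}\rceil$ and $r=1/(128K)$. In both cases,

$$r\le1/4,\qquad 2r/K\le\rho/32.\tag{10}$$

Throughout, $F$ denotes the risk in Lemma 3.

**A random instance.** Data points are pairs $(y,x)\in\mathbb R^{k_0}\times\mathbb R^{Kb}$, with $k_0$ chosen below. By Lemma 2(a), we can encode the values of $\xi$ by points $x(\xi)$ at pairwise distances at least $r/2$. The function

$$\bar B(w,x)=\max_\xi\{B(w,\xi)-\|x-x(\xi)\|\}$$

is convex in $w$ and $1$-Lipschitz in each argument. Since $0\le B\le r/2$, it satisfies $\bar B(w,x(\xi))=B(w,\xi)$.

Given $j$ and $(a_l)_{l\ne j}$, define for every $v\in\mathbb F_2^b$

$$H_v(w)=\frac1K\Big(h(w_j,v)+\sum_{l\ne j}h(w_l,a_l)\Big).$$

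These functions take values in $[0,2r]$, and any two differ by at most $2r/K$.

Independently of the experiment, draw independent uniform unit vectors $(e_v)_{v\in\mathbb F_2^b}$ in $\mathbb R^{k_0}$ and an independent center $y_*\sim\mathcal N(0,100^2I)$. Define points and cells

$$y_v=y_*+\tfrac\rho2e_v,\qquad C_v=\{y:|\langle y-y_v,e_u\rangle|\le\rho/16\text{ for all }u\}.$$

The loss is $f(w,(y,x))=\frac12\big(R(w,y)+\bar B(w,x)\big)$, where

$$R(w,y)=\max_v\Big(H_v(w)-\tfrac1{32}\|y-y_v\|-\tfrac12\operatorname{dist}(y,C_v)\Big)_+.$$

It is convex in $w$ and $1$-Lipschitz in both $w$ and $(y,x)$. It is fixed before the sample is drawn.

The clean samples are $(y_0,x(\xi^i))$. The adversary draws $a_j$ as in the experiment and replaces $y_0$ by $y_{a_j}$. Each point moves by at most $\rho$.

**The loss near the observed point.** Suppose that $\langle e_v,e_{v'}\rangle\le1/2$ for all $v\ne v'$. For $y\in C_v$ and $y'\in C_{v'}$,

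$$\langle y-y',e_v\rangle\ge\rho/4-\rho/8,$$

so distinct cells are at least $\rho/8$ apart. At $y\in C_v$, the expression indexed by $v'\ne v$ in the definition of $R$ exceeds the one indexed by $v$ by at most

$$2r/K+\rho/32-\rho/16\le0,$$

using (10). If $\|y-y_v\|>17$, then $\|y-y_{v'}\|>16\ge64r$ for every $v'$, and all the expressions are negative. Therefore

$$R(w,y)=\big(H_v(w)-\tfrac1{32}\|y-y_v\|\big)_+\quad\text{if }y\in C_v\text{ or }\|y-y_v\|>17.\tag{11}$$

In particular $R(\cdot,y_0)=H_0$, so the expected loss on clean data is exactly $F$.

**Simulating the learner.** Given $j$, $\Omega$, and $(e_v)$, the point $y_{a_j}$ has law $\mathcal N(\frac\rho2e_{a_j},100^2I)$. By Pinsker's inequality, this law is within total variation $1/400$ of $\mathcal N(0,100^2I)$. We may thus construct $\hat y\sim\mathcal N(0,100^2I)$, independent of $(j,\Omega,(e_v))$, with $\mathbb P(\hat y\ne y_{a_j})\le1/400$.

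Run the learner, with the same internal randomness, on the data $(\hat y,x(\xi^i))_{i\in[n]}$. Answer its queries using

$$f^\circ(w,(y,x))=\frac12\Big[\Big(\frac1K\sum_{l=1}^Kh(w_l,a_l)-\tfrac1{32}\|y-\hat y\|\Big)_++\bar B(w,x)\Big].$$

The simulated queries $(y^1,x^1),\dots,(y^Q,x^Q)$ and output $w^\circ$ depend only on $\Omega$, $\hat y$, and the internal randomness. They are therefore independent of $(e_v)$. Since $G=[K]$, Lemma 3 gives $\mathbb EF(w^\circ)\ge r/64$.

Call the outcome *good* if all of the following hold:

1. $\hat y=y_{a_j}$.
2. $\langle e_v,e_{v'}\rangle\le1/2$ for all $v\ne v'$.
3. Every simulated query with $\|y^t-\hat y\|\le17$ satisfies $|\langle y^t-\hat y,e_u\rangle|<\rho/16$ for all $u$.

A uniform unit vector $e\in\mathbb R^{k_0}$ satisfies $\mathbb P(|\langle e,v\rangle|\ge\gamma)\le2e^{-k_0\gamma^2/2}$ for each fixed unit vector $v$. Hence condition 2 or 3 fails with probability at most

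$$2^{2b+1}e^{-k_0/8}+Q\,2^{b+1}e^{-k_0\rho^2/(2\cdot272^2)}.$$

This is at most $1/400$ for $k_0=\lceil C_0\rho^{-2}(b+\log Q)\rceil$, where $C_0$ is an absolute constant. The outcome is then good with probability at least $1-1/200$.

On a good outcome, each $y^t$ lies in the interior of $C_{a_j}$ or farther than $17$ from $y_{a_j}$. By (11), $f$ and $f^\circ$ agree near every simulated query. Induction over the queries shows that the real run coincides with the simulation and returns $w^\circ$.

Excess risk is nonnegative on every outcome, and $F\le5r/4$. In Setting B, the expected excess risk is therefore at least

$$\frac r{64}-\frac1{200}\cdot\frac{5r}4\ge\frac r{128},$$

which is of order $\rho^{1/3}$. In Setting B′, we subtract the optimal risk, which is at most $Kr^2/2=r/256$ on good outcomes. This leaves at least $r/256$, which is of order $\rho^{1/2}$. Averaging over the random instance yields a fixed instance with the same bound.

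Finally, $d=12Kb$ and $k=k_0+Kb$ are both $O\big(\rho^{-2}(n+\log(Q/\rho))\big)$. ∎
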